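# A Short Proof of Corrected Convergence Rates for the Lin-Supe Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coppejans (2000) estimates a regression function of $d$ variables by least squares over sums of $2d+1$ superpositions of cubic splines. His main theorem asserts the $L_2$ rate $n^{-q/(2q+1)}$ when the true function has the same form with $C^q$ components, $q=1,2,3$, and the number of knots is of order $n^{1/(2q+1)}$. That statement is false as printed, and we give a short, elementary proof of a corrected one. Suppose the errors have a bounded conditional exponential moment. Then the asserted rate holds for $q=1$, and it holds up to a factor $\sqrt{\log n}$ for $q=2,3$. For all three values of $q$ it holds without that factor once an explicit roughness penalty is added. Two examples show that some tail condition is necessary and that, for $q=2,3$ and $d\ge2$, the original estimator does lose the factor $\sqrt{\log n}$, even with normal errors.

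KEY WORDS: Nonparametric Regression, Sieve Least Squares, Superpositions, B-splines, Rates of Convergence.

## 1 Introduction

A regression with many regressors can be estimated accurately only if something is known about its form. One useful restriction is that the regression function is built from a fixed number of univariate functions, since one may then hope for a univariate rate of convergence. Guided by Kolmogorov's superposition theorem, Coppejans (2000) considers

$$\sum_{k=1}^{2d+1} g_k\big(\lambda_{1,k}\phi_k(x_1)+\cdots+\lambda_{d,k}\phi_k(x_d)\big), \tag{1}$$

with each $\phi_k$ monotone. His estimator, *Lin-Supe*, is the least squares fit of (1) with every $g_k$ and $\phi_k$ a cubic spline on $r$ interior knots. His main result, Theorem 3 of that paper, asserts that the $L_2$ error is $O_P(n^{-q/(2q+1)})$ when the true components have $q\le3$ continuous derivatives and $r$ is of order $n^{1/(2q+1)}$.[^1]

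We cannot prove that statement in full, because it fails for two reasons. First, it assumes only that the errors have conditional mean zero, and very heavy tails destroy the rate. Second, its proof applies the sieve theory of Shen and Wong (1994) with an entropy bound of order $r\log(1/\epsilon)$. At the relevant resolution this bound is of order $r\log n$ rather than $r$, and we show that the logarithm is real when $q\ge2$ and $d\ge2$.

What we prove, for subexponential errors and any distribution of the regressors on the cube, is the following. Lin-Supe has the asserted rate when $q=1$. It has that rate times $\sqrt{\log n}$ when $q=2,3$. A penalized fit over the same parameter space has the asserted rate for $q=1,2,3$, and it requires no further known constants.

The closest earlier result is due to Horowitz and Mammen (2007). They obtain the univariate rate for penalized least squares in general nested models, with $q\ge2$ and subexponential errors, so the fact that a penalty can deliver this rate is theirs. Their proof relies on the Birman–Solomjak entropy bound and on empirical process theory, and it treats the empirical norm before the population norm. Liu, Chatzi, and Lai (2025) study an unpenalized spline sieve much like Lin-Supe. They obtain the rate up to a logarithm and leave its removal open.

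Our proof uses no theorem on empirical processes. We write each candidate function as a convex combination of nearby functions drawn from finite sets. Because the criterion is quadratic, it nearly commutes with this averaging. One exponential moment bound and Jensen's inequality then control the population risk directly. There is no entropy integral, peeling, symmetrization, or comparison of empirical and population norms.

The ingredients have earlier sources. The exponential moment argument for a finite penalized class is in the manner of Barron (1991). The telescoping sum is that of chaining (Dudley, 1967), and reading a chain as a convex combination is familiar from the theory of Gaussian processes (Talagrand, 2005). Liang, Rakhlin, and Sridharan (2015) use the negative quadratic term in place of localization, together with symmetrization and an entropy integral. Counting functions through their differences goes back to Kolmogorov and Tikhomirov (1961), and our penalty is of the total variation type used by Mammen and van de Geer (1997).

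Section 2 defines the estimators and contains the whole proof of the rates. Section 3 gives the two counterexamples, and Section 4 concludes.

## 2 Estimator

We rescale the regressors to lie in $[0,1]$. Fix $d\ge1$, $q\in\{1,2,3\}$, and known constants $A_0,A_1>0$.

**DEFINITION 1** The class $\mathcal F$ consists of the functions (1) with $g_k,\phi_k\in C^q([0,1])$,

$$\|g_k\|_\infty<A_0,\qquad \|g_k'\|_\infty<A_1,\qquad \min\phi_k'>0,$$

and

$$\phi_k(0)=0,\qquad \phi_k(1)=1,\qquad \lambda_{j,k}\ge0,\qquad \sum_{j=1}^d\lambda_{j,k}=1. \tag{2}$$

With $A_v$ equal to Coppejans's $\tilde C_g^{(v)}$, this class contains his.

**ASSUMPTION 1** The pairs $(X_i,\epsilon_i)$, $i=1,\dots,n$, are independent copies of $(X,\epsilon)$, where $X\in[0,1]^d$ and $E[\epsilon\mid X]=0$. We observe $X_i$ and $y_i=f(X_i)+\epsilon_i$ for a fixed $f\in\mathcal F$.

**ASSUMPTION 2** For some $\sigma>0$, not necessarily known, $E[e^{|\epsilon|/\sigma}\mid X]\le2$ almost surely.

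Assumption 2 is the tail condition that we add. Put $m=r+1$, and let $S_m$ be the space of twice continuously differentiable cubic splines on $[0,1]$ with knots at the multiples of $1/m$.

**DEFINITION 2** The sieve $\Omega_n$ consists of the arrays $\theta=(g_k,\phi_k,\lambda_{j,k})$ that satisfy (2) and have

$$g_k,\phi_k\in S_m,\qquad \|g_k\|_\infty\le A_0,\qquad \|g_k'\|_\infty\le A_1,\qquad \phi_k'\ge0 .$$

The function (1) determined by $\theta$ is denoted by $\omega_\theta$.

This is Coppejans's sieve. He requires $\phi_k'\ge0$ only at the ends of each knot interval and at the vertex of the quadratic $\phi_k'$, when that vertex is a minimum lying in the interval. A quadratic attains its minimum over an interval at one of these points, so the two formulations agree. This equivalence is his Theorem 2.

Define the roughness of $\theta$ by

$$J(\theta)=\sum_{k=1}^{2d+1}\int_0^1\big(|g_k^{(q)}|+|\phi_k^{(q)}|\big),$$

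and consider minimizing

$$\sum_{i=1}^n\big[y_i-\omega_\theta(X_i)\big]^2+\pi(\theta),\qquad \theta\in\Omega_n. \tag{3}$$

The choice $\pi=0$ gives Lin-Supe, denoted by $\hat\omega_n$. The choice $\pi=mJ$ gives the penalized estimator, denoted by $\tilde\omega_n$. Any measurable minimizer may be used. We write $\|h\|^2=E[h(X)^2]$, with $h$ held fixed, and we let $C$ denote constants that do not depend on $n$.

A cubic is determined by four values. We may therefore identify $\theta$ with the vector listing its weights and the values of its splines at the points $l/(3m)$, $l=0,\dots,3m$. This makes $\Omega_n$ a compact subset of $\mathbb R^p$, with $p=O(m)$ and with coordinates bounded uniformly in $n$.

For any two arrays allowed by Definition 1 or 2, the triangle inequality gives

$$\|\omega_\theta-\omega_{\bar\theta}\|_\infty\le\sum_k\Big(\|g_k-\bar g_k\|_\infty+A_1\|\phi_k-\bar\phi_k\|_\infty+A_1\sum_j|\lambda_{j,k}-\bar\lambda_{j,k}|\Big). \tag{4}$$

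By Lagrange's formula on each knot interval, the sup norm of a spline is at most an absolute constant times its largest absolute value at the points $l/(3m)$. Hence there is an $L$, independent of $n$, such that

$$\|\omega_\theta-f\|_\infty\le L,\qquad \|\omega_\theta-\omega_{\bar\theta}\|_\infty\le L|\theta-\bar\theta|_\infty,\qquad \theta,\bar\theta\in\Omega_n. \tag{5}$$

Set $\delta=m^{-q}$. A *cell* is a cube $\delta(z+[0,1)^p)$, $z\in\mathbb Z^p$, that meets $\Omega_n$. For a cell $Q$, let $\pi(Q)$ and $J(Q)$ be the infima of $\pi$ and $J$ over $Q\cap\Omega_n$. The first lemma bounds the risk by a weighted count of the cells.

**LEMMA 1** Under Assumptions 1 and 2 there is a $\kappa>0$, depending only on $L$ and $\sigma$, with the following property. If $\pi\ge0$ is continuous, $\hat\theta$ minimizes (3), and $N=\sum_Qe^{-\kappa\pi(Q)}$, then for every $\theta^*\in\Omega_n$,

$$E\|\omega_{\hat\theta}-f\|^2\le2\|\omega_{\theta^*}-f\|^2+18L^2\delta^2+\frac2n\Big[\pi(\theta^*)+\frac{\log(4^pN)}{\kappa}\Big].$$

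**Proof** For a bounded function $h$, put

$$G(h)=\sum_{i=1}^n\big[2\epsilon_ih(X_i)-h(X_i)^2\big],\qquad Z(h)=G(h)+\frac n2\|h\|^2 .$$

The sum of squares in (3) equals $\sum_i\epsilon_i^2-G(\omega_\theta-f)$.

*Step 1: one function.* Let $\|h\|_\infty\le3L$ and $U=2\epsilon h(X)-h(X)^2$. Then $EU=-\|h\|^2$ and $|U|\le|h(X)|(2|\epsilon|+3L)$. For $\kappa\le1/(12L\sigma)$, Assumption 2 gives $E[U^2e^{\kappa|U|}]\le D\|h\|^2$, where $D$ depends only on $L$ and $\sigma$. Take also $\kappa\le1/(2D)$. Since $e^t\le1+t+t^2e^{|t|}$, we get $Ee^{\kappa U}\le1-\kappa\|h\|^2/2\le e^{-\kappa\|h\|^2/2}$. By independence,

$$Ee^{\kappa Z(h)}\le1. \tag{6}$$

*Step 2: a convex combination.* Call the cells generation $0$, and obtain generation $j$ by halving every side of the cubes of generation $j-1$. Fix a point of $\Omega_n$ in each cube that meets $\Omega_n$. Given $\theta\in\Omega_n$, let $\theta_j$ be the point fixed in its cube of generation $j$. Put $h=\omega_\theta-f$, $h_j=\omega_{\theta_j}-f$, and

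$$u_j=h_0+2^j(h_j-h_{j-1}),\qquad j\ge1.$$

By (5), $\|h_j-h\|_\infty\le2^{-j}L\delta$ and $\|h_j-h_{j-1}\|_\infty\le2^{1-j}L\delta$. It follows that

$$h=\sum_{j\ge1}2^{-j}u_j,\qquad \|u_j\|_\infty\le3L,\qquad \|u_j-h\|_\infty\le3L\delta .$$

At every point, $\sum_j2^{-j}u_j^2-h^2=\sum_j2^{-j}(u_j-h)^2$ lies between $0$ and $9L^2\delta^2$. Therefore

$$Z(h)\le\sum_{j\ge1}2^{-j}Z(u_j)+9nL^2\delta^2. \tag{7}$$

*Step 3: finite maxima.* The function $u_j$ and the cell $Q$ containing $\theta$ are both determined by the cube of generation $j$ containing $\theta$. Let $W_j$ be the maximum of $Z(u_j)-\pi(Q)$ over these cubes. Each cell contains at most $2^{jp}$ of them, so Jensen's inequality and (6) give

$$e^{\kappa EW_j}\le Ee^{\kappa W_j}\le2^{jp}N .$$

The $|W_j|$ have a common integrable bound, and $\sum_jj2^{-j}=2$. Applying (7) to $\hat h=\omega_{\hat\theta}-f$ thus yields

$$E\big[Z(\hat h)-\pi(\hat\theta)\big]\le\sum_{j\ge1}2^{-j}EW_j+9nL^2\delta^2\le\frac{\log(4^pN)}\kappa+9nL^2\delta^2 .$$

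Finally, let $h^*=\omega_{\theta^*}-f$. Since $\hat\theta$ minimizes (3),

$$\frac n2\|\hat h\|^2=Z(\hat h)-G(\hat h)\le Z(\hat h)-\pi(\hat\theta)-G(h^*)+\pi(\theta^*).$$

Take expectations and use $EG(h^*)=-n\|h^*\|^2$. □

The second lemma does the counting.

**LEMMA 2** For each fixed $\kappa>0$, $\ \sum_Qe^{-\kappa mJ(Q)}\le e^{Cm}$.

**Proof** Let $s$ be one of the $4d+2$ splines in an array $\theta\in Q\cap\Omega_n$. Put $b=1/(3m)$ and $s_l=s(lb)$. The $q$th forward differences of this sequence are

$$\Delta^qs_l=\int_{[0,b]^q}s^{(q)}(lb+t_1+\cdots+t_q)\,dt,\qquad 0\le l\le3m-q .$$

Summing over $l$ and integrating first in $t_1$ gives $\sum_l|\Delta^qs_l|\le b^{q-1}\int_0^1|s^{(q)}|$. The cell $Q$ records the integers $z_l=\lfloor s_l/\delta\rfloor$. Rounding changes each difference by at most $2^q\le8$, and $b^{q-1}/\delta\le m$. Hence

$$\sum_l|\Delta^qz_l|\le m\int_0^1|s^{(q)}|+24m .$$

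Adding over the splines and taking the infimum over $\theta$, we obtain $mJ(Q)\ge\sum_s\sum_l|\Delta^qz_l|-Cm$.

A cell is determined by these differences, of which there are at most $p$, together with the rounded weights and the first $q$ integers of each spline. The latter form a bounded number of integers, each with $O(m^q)$ possible values. Summing over all possibilities,

$$\sum_Qe^{-\kappa mJ(Q)}\le(Cm^q)^C\,e^{Cm}\Big(\sum_{z\in\mathbb Z}e^{-\kappa|z|}\Big)^{p}=e^{O(m)}.\qquad\square$$

The only outside fact we need is the standard approximation property of splines (Schumaker, 1981, Section 6.4).[^2] For each $u\in C^q([0,1])$, $1\le q\le3$, there are splines $s\in S_m$ such that, as $m\to\infty$,

$$\|s^{(v)}-u^{(v)}\|_\infty=o(m^{v-q}),\qquad v=0,\dots,q. \tag{8}$$

**THEOREM 1** Let Assumptions 1 and 2 hold, and let $r\asymp n^{1/(2q+1)}$.

(a) If $q=1$, then $E\|\hat\omega_n-f\|^2=O(n^{-2/3})$.

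(b) If $q=2$ or $3$, then $E\|\hat\omega_n-f\|^2=O(n^{-2q/(2q+1)}\log n)$.

(c) If $q=1$, $2$ or $3$, then $E\|\tilde\omega_n-f\|^2=O(n^{-2q/(2q+1)})$.

**Proof** Form $\theta^*$ by keeping the weights of $f$ and replacing each component by a spline satisfying (8). Add to each inner spline an affine function of size $o(m^{-q})$ so that (2) holds. This preserves (8). The inequalities on $g_k$, $g_k'$ and $\phi_k'$ in Definition 1 are strict, so $\theta^*\in\Omega_n$ for large $n$. Moreover $J(\theta^*)=O(1)$, and (4) gives $\|\omega_{\theta^*}-f\|_\infty=O(\delta)$.

Since $\delta^2\asymp m/n\asymp n^{-2q/(2q+1)}$, Lemma 1 bounds the risk of either estimator by

$$O(m/n)+\frac{2\log N}{\kappa n}.$$

In case (c), $\log N\le Cm$ by Lemma 2. In cases (a) and (b), $N$ is the number of cells. When $q=1$, monotonicity gives $\int|\phi_k'|=1$, so $J\le(2d+1)(A_1+1)$ throughout $\Omega_n$, and Lemma 2 again gives $\log N\le Cm$. In case (b), the trivial bound $N\le(C/\delta)^p$ gives $\log N\le Cm\log n$. □

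By Markov's inequality, (a) and (c) imply an $L_2$ error of $O_P(n^{-q/(2q+1)})$, which is the form in which Coppejans states the rate.

## 3 Counterexamples

Nothing in this section is needed for Theorem 1. Its purpose is to show that the original statement had to be changed. Both models below satisfy Coppejans's assumptions. They take $f=0$, which corresponds to $g_k=0$ for all $k$.

**Model 1** The vector $X$ equals $(0,\dots,0)$ or $(1,\dots,1)$ with equal probability. The error is independent of $X$ and symmetric stable with index $5/4$, and $y=\epsilon$.

Here $E[\epsilon\mid X]=0$, and an average of $\nu$ errors is distributed as $\nu^{-1/5}\epsilon$. The sieve generates every affine function of $x_1$ with small enough coefficients. With probability tending to one, $\hat\omega_n$ therefore equals the sample mean of $y$ at each of the two design points. Its error is of exact order $n^{-1/5}$ in probability, which is slower than the asserted rate for every $q$. Some tail condition is thus necessary.

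**Model 2** The vector $X$ is uniform on $[0,1]^d$. The error is independent of $X$ and standard normal, and $y=\epsilon$.

Narrow spikes with free locations are known to cost a logarithm in free-knot spline regression (see Shen, Han, and Han, 2020). The knots of Lin-Supe are fixed, but five of its terms can cancel everywhere except on such spikes, and the inner functions can move the spikes.

**THEOREM 2** In Model 2, let $d\ge2$, $q\in\{2,3\}$, and $r\asymp n^{1/(2q+1)}$. There is a $c>0$ such that, for any choice of least squares minimizer,

$$P\big(\|\hat\omega_n-f\|^2\ge c\,n^{-2q/(2q+1)}\log n\big)\to1 .$$

**Proof** Put $c_k=(-1)^k\binom4k$. Let $B(u)=\frac16\sum_{k=0}^4c_k(u-k)_+^3$ be the cubic B-spline, which vanishes outside $(0,4)$. Set

$$K=\lfloor m/8\rfloor-1,\qquad M=\lceil m^{1/4}\rceil,\qquad \eta=\frac1{4M}.$$

Because $q\ge2$, we have $m^5=O(n)$.

*Step 1: one term can shift $K$ bumps independently.* Let $\tau_1,\dots,\tau_K\in[0,1]$ and $\tau_0=\tau_{K+1}=0$. Let $H$ be the integral of the quadratic B-spline with knots $0,1,2,3$. It is a cubic spline with $H=0$ on $(-\infty,0]$, $H=1$ on $[3,\infty)$, and $0\le H'\le3/4$. Define

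$$\Phi(u)=u-\sum_{l=0}^K(\tau_{l+1}-\tau_l)H(u-8l-5).$$

Then $\Phi(0)=0$, $\Phi(m)=m$, $\Phi'\ge1/4$, and $\Phi(u)=u-\tau_l$ on $[8l,8l+5]$. Thus $\phi(t)=\Phi(mt)/m$ is an admissible inner function. The increasing function $\Phi$ maps $[8l+\tau_l,\,8l+4+\tau_l]$ onto $[8l,8l+4]$ by a translation. So the spline $g(z)=\sum_{l=1}^KB(mz-8l)$, which lies in $S_m$, satisfies

$$g(\phi(x_1))=\sum_{l=1}^KB(mx_1-8l-\tau_l). \tag{9}$$

*Step 2: five terms produce spikes.* Expanding $B$ and exchanging the two sums shows that

$$w(u):=\sum_{k=0}^4c_kB(u-k\eta)=\eta^3\sum_{j=0}^4c_jB\Big(\frac{u-j}\eta\Big).$$

This function vanishes outside the intervals $(j,j+1/M)$, $j=0,\dots,4$. For $\alpha>0$, define

$$v_{l,t}(x)=\alpha\,w(mx_1-8l-t/M),\qquad l=1,\dots,K,\quad t=0,\dots,M-1 .$$

No two of these functions are nonzero at the same point. They have the same norms, with $\|v_{l,t}\|^2\asymp\alpha^2\eta^7/m$ and $\|v_{l,t}\|_\infty^2\asymp\alpha^2\eta^6$. Choose $\alpha$ so that $n\|v_{l,t}\|^2=\frac12\log M$. Then

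$$(\alpha m)^2\asymp\frac{m^3M^7\log M}{n}=O(m^{-1/4}\log m)\to0 .$$

For large $n$, the outer functions $\alpha c_kg$ therefore satisfy the bounds in Definition 2.

Given $t_1,\dots,t_K\in\{0,\dots,M-1\}$, apply (9) for each $k=0,\dots,4$ with $\tau_l=t_l/M+k\eta\in[0,1]$. Use the outer function $\alpha c_kg$ and the weights $(1,0,\dots,0)$, and set all remaining outer functions to zero. Since $2d+1\ge5$, this shows that

$$\sum_{l=1}^Kv_{l,t_l}=\omega_\theta\quad\text{for some }\theta\in\Omega_n. \tag{10}$$

*Step 3: the spikes fit the noise.* Let $s_{l,t}^2=\sum_iv_{l,t}(X_i)^2$. By Chebyshev's inequality,

$$P\big(s_{l,t}^2\notin[\tfrac14\log M,\ \log M]\big)\le\frac{4\|v_{l,t}\|_\infty^2}{n\|v_{l,t}\|^2}=O(mM/n).$$

There are $KM$ pairs $(l,t)$, and $m^2M^2/n\to0$. Hence all the $s_{l,t}^2$ lie in this interval with probability tending to one.

Given such a design, the variables $\xi_{l,t}=\sum_i\epsilon_iv_{l,t}(X_i)/s_{l,t}$ are independent standard normals. For large $M$, each exceeds $\sqrt{\log M}$ with probability at least $M^{-2/3}$. Except with probability at most $Ke^{-M^{1/3}}\to0$, every $l$ therefore has a $t_l$ with $\xi_{l,t_l}\ge\sqrt{\log M}$. With $G$ as in the proof of Lemma 1,

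$$G(v_{l,t_l})=2s_{l,t_l}\xi_{l,t_l}-s_{l,t_l}^2\ge\tfrac34\log M .$$

Now $G$ is additive over these functions, and $\hat\omega_n$ maximizes $G$ over the sieve because $f=0$. By (10), there is a $c_0>0$ such that, with probability tending to one,

$$G(\hat\omega_n)\ge\tfrac34K\log M\ge c_0\,m\log n. \tag{11}$$

*Step 4: such a fit must have a large norm.* Choose one point of $\Omega_n$ from each grid cube of side $1/n$ that meets it. This gives a deterministic set $\mathcal H$ of at most $n^{C_1m}$ functions $\omega_\theta$. By (5), some $\bar h\in\mathcal H$ has $\|\bar h-\hat\omega_n\|_\infty\le L/n$, and then $G(\bar h)=G(\hat\omega_n)+O_P(1)$.

Fix $a=(C_1+3)/c_0$. The errors are normal and each $h\in\mathcal H$ is bounded by $L$, so

$$Ee^{aG(h)}\le\big(Ee^{2a^2h(X)^2}\big)^n\le e^{C_2n\|h\|^2},$$

where $C_2$ depends only on $a$ and $L$. By Markov's inequality and a union bound, with probability at least $1-n^{-m}$,

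$$aG(h)\le C_2n\|h\|^2+(C_1+1)m\log n\qquad\text{for all }h\in\mathcal H .$$

Taking $h=\bar h$ and using (11) gives $C_2n\|\bar h\|^2\ge2m\log n-O_P(1)$. The theorem follows, since $\|\hat\omega_n\|\ge\|\bar h\|-L/n$ and $m/n\asymp n^{-2q/(2q+1)}$. □

## 4 Conclusion

With subexponential errors, the rate of Lin-Supe follows from one exponential moment bound, one convex combination, and a count of grid cells. The rate asserted by Coppejans is correct for $q=1$. For $q=2,3$ and at least two regressors, it must be multiplied by $\sqrt{\log n}$, and no factor of smaller order is valid for all $f\in\mathcal F$. The reason is that the sieve bounds only first-order variation, which leaves room for its terms to cancel into spikes. Adding $mJ(\theta)$ to the sum of squares removes the loss.

Two questions are not settled here. We have not identified the weakest tail condition under which Theorem 1 holds. Also, Theorem 2 uses five terms, so it does not decide whether the logarithm is needed when $d=1$.

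## 5 References

Barron, A. R. (1991), "Complexity Regularization with Application to Artificial Neural Networks," in G. Roussas, ed., *Nonparametric Functional Estimation and Related Topics*, Kluwer, 561–576.

Coppejans, M. (2000), "Breaking the Curse of Dimensionality," working paper, Department of Economics, Duke University.

Coppejans, M. (2004), "On Kolmogorov's Representation of Functions of Several Variables by Functions of One Variable," *Journal of Econometrics*, 123, 1–31.

Dudley, R. M. (1967), "The Sizes of Compact Subsets of Hilbert Space and Continuity of Gaussian Processes," *Journal of Functional Analysis*, 1, 290–330.

Horowitz, J. L., and E. Mammen (2007), "Rate-Optimal Estimation for a General Class of Nonparametric Regression Models with Unknown Link Functions," *Annals of Statistics*, 35, 2589–2619.

Kolmogorov, A. N., and V. M. Tikhomirov (1961), "$\epsilon$-Entropy and $\epsilon$-Capacity of Sets in Functional Spaces," *American Mathematical Society Translations*, Series 2, 17, 277–364.

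Liang, T., A. Rakhlin, and K. Sridharan (2015), "Learning with Square Loss: Localization through Offset Rademacher Complexity," arXiv:1502.06134.

Liu, W., E. Chatzi, and Z. Lai (2025), "On the Rate of Convergence of Kolmogorov–Arnold Network Regression Estimators," arXiv:2509.19830, revised version.

Mammen, E., and S. van de Geer (1997), "Locally Adaptive Regression Splines," *Annals of Statistics*, 25, 387–413.

Schumaker, L. L. (1981), *Spline Functions: Basic Theory*, Wiley.

Shen, X., and W. H. Wong (1994), "Convergence Rate of Sieve Estimates," *Annals of Statistics*, 22, 580–615.

Shen, Y., Q. Han, and F. Han (2020), "On a Phase Transition in General Order Spline Regression," arXiv:2004.10922.

Talagrand, M. (2005), *The Generic Chaining*, Springer.

[^1]: The theorem is printed with $r=O(n^{1/(2q+1)})$. We read this as an exact order, since a bounded $r$ would not give consistency in general. Our comments concern the May 2000 paper. We have not checked them against the later article, Coppejans (2004).

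[^2]: Here is the usual argument. Extend $u$ to a $C^q$ function on the line, write $u_l=u(l/m)$, and let $s(t)=\sum_l\frac16(8u_l-u_{l-1}-u_{l+1})B(mt-l+2)$, where $B$ is the cubic B-spline with knots $0,\dots,4$. This linear rule reproduces cubics, and at $t$ it uses only values of $u$ within $3/m$ of $t$. Subtracting the Taylor polynomial of degree $q$ at $t$ makes those values $o(m^{-q})$, uniformly for $t\in[0,1]$. Differentiating $v$ times contributes a factor $O(m^v)$, which gives (8). Third derivatives at the knots are one-sided.
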